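# On estimating the probability of a failure set beyond the domain of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferreira, de Haan and Lin (2005) estimate the probability $p_n=O(1/n)$ of a failure set with vanishing relative error. They assume that the distribution is in a max-domain of attraction and that the exponent measure charges the standardized set. For continuous margins we replace these two assumptions by a weaker one: the tail of the standardized failure event has a finite expansion in powers and logarithms, up to a slowly varying factor. The number of terms and the exponents are unknown, and no rate is imposed on the remainder. We keep a stability condition and a boundary condition on the set, and in function space we need a covering condition. One estimator is then consistent in the whole range of the earlier theorem and, in the new cases, whenever $\log(1/p_n)=O(\log n)$. The new cases include exceedance sets of Gaussian vectors and processes. For unbounded margins with expansions of the same kind, the marginal rate conditions can be dropped too. No estimator is consistent over the class in a larger range.

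*Keywords and phrases:* failure probability; asymptotic independence; Gaussian process; extrapolation; function space

## 1 Introduction and results in Euclidean space

Let $X_1,X_2,\dots$ be independent copies of a random vector $X=(X(s))_{s\in T}$, $T=\{1,\dots,d\}$, with continuous marginal distribution functions $F_s$. A failure set $C_n$ is given, and throughout $p_n:=P(X\in C_n)=O(1/n)$. We look for an estimator based on $X_1,\dots,X_n$ such that $\hat p_n/p_n\to1$.

Ferreira, de Haan and Lin [5] obtain one in $\mathbb R^2$ and in $C[0,1]$. They need a max-domain of attraction, with exponent measure $\nu$, and $\nu(S)>0$ for the standardized failure set $S$. Under asymptotic dependence, bivariate limit laws are given by de Haan and Sinha [8] and Drees and de Haan [4].

For $\nu(S)=0$ there are two kinds of results. Draisma, Drees, Ferreira and de Haan [3] treat the bivariate model of Ledford and Tawn [10] under a second order condition, extrapolating along a fitted power law. Already for the normal copula the tail contains a logarithmic factor, and this factor is no longer negligible when $p_n\le n^{-\tau}$ with $\tau>1$. De Valk [17] reaches every $\tau$ under a large deviation principle, but with the weaker conclusion $\log\hat p_n/\log p_n\to1$. Under the conditions below we obtain vanishing relative error for every $\tau$, in any dimension and in function space.

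Put $L:=\log n$, $\Lambda_s(y):=-\log(1-F_s(y))$ and $Z(s):=\Lambda_s(X(s))$. Maps carrying an index $s$ are applied to vectors coordinatewise. Fix a Borel set $A\subset[-\infty,\infty]^T$. For $u>0$ let

$$A_u:=u+A\quad\text{(translation)}\qquad\text{or}\qquad A_u:=uA\quad\text{(dilation)},$$

and $Q(u):=P(Z\in A_u)$. Translation is the scaling of [5], with $S=e^A$. Dilation is the scaling of Wadsworth and Tawn [19] and of [17].

A *power-log sum* is a finite sum of terms $c\,t^\alpha(\log t)^j$ with $c,\alpha$ real and $j\in\{0,1,\dots\}$. We call a measurable function $Q$ *of finite type* if, for some power-log sum $g$ tending to infinity,

$$t\mapsto e^tQ(g(t))\quad\text{is slowly varying at infinity.}\tag{1}$$

Allowing regular variation in (1) gives the same class (see Section 2). Our conditions are the following.

1. $Q$ is of finite type, and $g(t)/t\to\eta\in(0,\infty)$.

2. (Stability and margins.) For a known vector $h_n$,
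$$C_n=\{y:\Lambda^{(n)}y\in A_{\lambda_n}\},\qquad \lambda_n:=\max_s\Lambda^{(n)}_s(h_n(s))\to\infty,$$
and one of two alternatives holds.

   (a) *Generalized Pareto margins, as in* [5]. The scaling is translation. For some $k\to\infty$ with $k/n\to0$, real $\gamma_s$, and $a_s=a_s(n/k)>0$, $b_s=b_s(n/k)$,
$$\Lambda^{(n)}_s(y):=\log\frac nk+\frac1{\gamma_s}\log\Big(1+\gamma_s\frac{y-b_s}{a_s}\Big)_+\in[-\infty,\infty],$$
with the usual limit if $\gamma_s=0$. There are estimators such that
$$\sqrt k\,\max_s\Big(|\hat\gamma_s-\gamma_s|+\Big|\frac{\hat a_s}{a_s}-1\Big|+\frac{|\hat b_s-b_s|}{a_s}\Big)=O_P(1).$$
With $c_n:=ke^{\lambda_n}/n$, $\underline\gamma:=\min_s\gamma_s$ and $w_\gamma(x):=x^{-\gamma}\int_1^xy^{\gamma-1}\log y\,dy$,
$$c_n\to\infty,\qquad w_{\underline\gamma}(c_n)=o(\sqrt k),\qquad p_n\sim Q(\lambda_n).$$

   (b) *Margins of finite type.* Either scaling is allowed, $\Lambda^{(n)}=\Lambda$, and every function $Q_s(u):=P(X(s)>e^u)$ is of finite type. Here $p_n=Q(\lambda_n)$.

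3. (Boundary.) Let $\partial_\varepsilon A_u$ be the set of points at distance less than $\varepsilon$ from both $A_u$ and its complement. The distance is $\max_s|\tanh(z(s)-u)-\tanh(z'(s)-u)|$ in case (a), and $\max_s|z(s)-z'(s)|$ in case (b). Then
$$\lim_{\varepsilon\downarrow0}\limsup_{u\to\infty}\frac{P(Z\in\partial_\varepsilon A_u)}{Q(u)}=0 .$$

4. (Range.) $\log(1/p_n)=O(\log n)$.

The statistician chooses the scaling and the alternative (a) or (b). The set $A$, the level $\lambda_n$ and all expansions are unknown.

The estimator uses an extrapolation rule. Write $D:=t\,d/dt$. Let $\mathcal E_m$ be the set of functions $f$ on $(0,\infty)$ such that

$$(D-\alpha_1)\cdots(D-\alpha_m)f=0\quad\text{for some }\alpha_1,\dots,\alpha_m\in[-m,m].$$

These sets increase to the set of all power-log sums. Suppose we are given a function $\ell$, or a family $(\ell_s)$, on $[\sqrt L/2,L/2]$. Let $\hat m$ be the least $m\ge1$ such that for every $s$ some $f\in\mathcal E_m$ satisfies

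$$\ell_s(t-\log L)\le f(t)\le\ell_s(t+\log L),\qquad \sqrt L\le t\le L/3.\tag{2}$$

Let $f_s$ minimize $\sup_{[L/4,L/2]}|f-\ell_s|$ over $f\in\mathcal E_{4\hat m+3}$, to within $1/n$. Extend $\ell_s$ by

$$\ell_s(t):=\ell_s(L/2)+f_s(t)-f_s(L/2),\qquad t>L/2.\tag{3}$$

So a coarse fit on a long interval determines the order, and a fine fit on a short interval gives the extension.

*Step 1: margins.* In case (a) put $\hat q_s(t):=\hat b_s+\hat a_s\{(ke^t/n)^{\hat\gamma_s}-1\}/\hat\gamma_s$.

In case (b) let $\tilde q_s$ be the piecewise linear function whose value at $\log(n/j)$ is the $j$-th largest of $X_1(s),\dots,X_n(s)$. Put $\hat q_s(t):=\tilde q_s(t\vee0)$ for $t\le L/2$. For $t>L/2$ put $\hat q_s(t):=e^{\ell_s(t)}$, where $(\ell_s)$ is the extension (3) of $(\log\tilde q_s)$.

In both cases

$$\hat\lambda_n:=\inf\{t\ge0:\hat q_s(t)\ge h_n(s)\text{ for all }s\}.$$

*Step 2: counts.* Let $r_i(s):=\#\{j\le n:X_j(s)\ge X_i(s)\}$ and $\hat Z_i(s):=\log(n/r_i(s))\wedge\frac23L$. Put $Y_i(u):=\hat q(\hat Z_i+\hat\lambda_n-u)$ for translation, and $Y_i(u):=\hat q(\hat\lambda_n\hat Z_i/u)$ for dilation. Define

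$$\hat Q(u):=\frac1n\sum_{i=1}^n1_{\{Y_i(u)\in C_n\}},\qquad \ell(t):=\inf\{u\ge L^{1/4}:\hat Q(u)\le e^{-t}\}\quad(t\le L/2).$$

*Step 3: extrapolation.* If

$$\big|\ell(L/2)-\ell(\sqrt L)-(L/2-\sqrt L)\big|\le1,\tag{4}$$

extend $\ell$ beyond $L/2$ as a straight line of slope one. Otherwise extend it by (3). Finally

$$\hat p_n:=\exp\big(-\inf\{t\ge L/2:\ell(t)\ge\hat\lambda_n\}\big).\tag{5}$$

If some step is undefined, put $\hat p_n:=1$.

**Theorem 1.1.** *Assume Conditions 1, 2(a) and 3. If Condition 4 holds, or if $e^uQ(u)$ has a positive finite limit, then $\hat p_n/p_n\xrightarrow{P}1$.*

**Theorem 1.2.** *Under Conditions 1, 2(b), 3 and 4, $\hat p_n/p_n\to1$ almost surely.*

The next theorem shows that Condition 4 is sharp. It also shows that finite type cannot be weakened to the regular variation assumed in [10]. Both statements hold even for known margins.

**Theorem 1.3.** *Let $d=2$, $C_n=(\lambda_n,\infty)^2$ with $\lambda_n-\frac12\log n\to\infty$, and $Q(u)=P(X\in(u,\infty)^2)$. Let $p_n^*$ be any sequence of estimators. In each of the following classes there is a distribution with standard exponential margins under which $p_n^*/p_n$ does not tend to one in probability:*

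*(i) the class where $Q(u)\sim ce^{-u/\eta}$ for some $c,\eta>0$, provided $\lambda_n/\log n$ is unbounded;*

*(ii) the class where $x^2Q(\log x)$ is slowly varying.*

**Remark 1.1.** For continuous margins the hypotheses of Theorem 1.1 in [5] imply those of our Theorem 1.1. The domain of attraction condition gives $e^uP(e^{Z-u}\in\cdot)\to\nu$ on continuity sets bounded away from the origin ([6], Chapter 6). Hence $e^uQ(u)\to\nu(S)>0$, and Condition 1 holds with $g(t)=t$. The closures of the sets $\exp(\partial_\varepsilon A_u-u)$ do not depend on $u$, and they decrease to $\partial S$ as $\varepsilon\downarrow0$. So $\nu(\partial S)=0$ gives Condition 3. Condition 2(a) collects the remaining hypotheses of [5], with the convention of [4] outside the generalized Pareto support. The norm used in $c_n$ only rescales $S$.

**Remark 1.2.** Let $r$ be regularly varying. Condition 1 holds for $Q(u)=r(u)e^{-u/\eta}$. It also holds for $Q(u)=r(u)\exp(-u/\eta-bu^\alpha)$ with $0<\alpha<1$: solve $u/\eta+bu^\alpha=t$ as $t$ times a power series in $t^{\alpha-1}$, and truncate.

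For a nonsingular normal vector $G$ with standard margins and $I\subset T$, one has $P(\min_IG>x)\sim cx^{-j}e^{-\kappa x^2}$, with positive constants depending on $I$ [9]. By inclusion and exclusion, a nonsingular normal copula therefore gives $Q(u)\sim cu^\beta e^{-u/\eta}$ for translations of any union of sets $\{\min_Iz>0\}$. Here $\nu(S)=0$ if every $I$ has at least two elements.

Condition 3 follows from Condition 1 whenever $\partial_\varepsilon A_u\subset A_{u-K\varepsilon}\setminus A_{u+K\varepsilon}$ for a constant $K$ and the sets $A_u$ are nested; see (10). This covers finite unions of upper orthants, with positive vertices in the case of dilation. In case (b) it covers translations of every increasing set.

**Remark 1.3.** Condition 2(b) involves no intermediate sequence and no rate of convergence. With $r$ regularly varying, it holds for the marginal tails

$$y^{-1/\gamma}r(\log y),\qquad r(y)e^{-cy^\beta},\qquad r(\log y)e^{-c(\log y-\mu)^2}\qquad(\gamma,\beta,c>0),$$

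and for their changes of location and scale. Student, log-gamma, normal, gamma, Weibull and lognormal margins are thus treated by one rule. Bounded margins are covered only by case (a).

**Remark 1.4.** We prove consistency only, and the constants in (2)–(4) are not tuned for finite samples. Our results do not contain the limit laws of [4, 8], nor all cases of [3], where a second order condition can allow a longer range.

Viewing log-quantiles as functions of $\log(1/p)$, with thresholds at powers of $n$, is due to de Valk [16, 17]. Parametric curves are fitted to probabilities of enlarged failure sets in [11], and a power correction to an exponential tail is fitted in [18]. Power-log sums also arise in regular variation of higher order [12].

## 2 Proofs of Theorems 1.1–1.3

We need three deterministic lemmas and four propositions. The letter $K$ denotes constants that may change from line to line.

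Let $g$ be a power-log sum tending to infinity, with leading term $ct^\theta(\log t)^j$. Then $\theta\ge0$ and $g'$ is an eventually positive power-log sum. Hence

$$g'(t)\ge t^{-K},\qquad t|g''(t)|\le Kg'(t)\qquad(t\ge t_0).\tag{6}$$

It follows that $g'(xt)\asymp g'(t)$ for $x$ in compact subsets of $(0,\infty)$, and that uniformly for $v=O(\log t)$

$$g(t+v)=g(t)+(v+o(1))g'(t),\qquad g(t)+vg'(t)=g(t+v+o(1)).\tag{7}$$

Under (1) put $\rho(t):=t+\log Q(g(t))$. The uniform convergence theorem for slowly varying functions [2] gives

$$\sup_{1\le x\le2}|\rho(xt)-\rho(t)|\to0,\qquad\rho(t)=o(\log t).\tag{8}$$

Therefore, uniformly for bounded $v$,

$$Q\big(g(t+\rho(t)+v)\big)\sim e^{-t-v}.\tag{9}$$

Under Condition 1 we have $g'\to\eta$, so that

$$\log Q(u)\sim-u/\eta,\qquad Q(u+v)/Q(u)\to e^{-v/\eta}\ \text{ locally uniformly in }v.\tag{10}$$

If the function in (1) is regularly varying with index $\beta$, then by (7) the sum $g+\beta g'\log t$ satisfies (1) as stated. Also by (7), deleting from $g$ the terms with exponent below $\theta-1$ changes $\rho$ by $o(1)$, because those terms are $o(g')$. We always delete them, and then call $g$ *reduced*.

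Note that $\mathcal E_m+\mathcal E_{m'}\subset\mathcal E_{m+m'}$. Since $f'=t^{-1}Df$, also $f\in\mathcal E_m$ implies $f'\in\mathcal E_{m+1}$.

The first lemma is a qualitative inequality of Turán's type [15].

**Lemma 2.1.** *Given $m$, $i\ge0$ and $\tau\ge2$, there is $K$ such that for all $f\in\mathcal E_m$ and $t>0$*

$$\sup_{[t,\tau t]}|D^if|\le K\sup_{[t,2t]}|f| .$$

*Proof.* By dilation invariance take $t=1$. The solution $f$ and its derivatives depend continuously, uniformly on compact intervals, on $(\alpha_1,\dots,\alpha_m)\in[-m,m]^m$ and on the initial vector $(D^lf(1))_{0\le l<m}$. By linearity we may take this vector of length one. On the resulting compact parameter set the left side is bounded, while $\sup_{[1,2]}|f|$ is continuous and positive. □

**Lemma 2.2.** *Let $g$ be reduced and tend to infinity. Suppose that along some sequence $L\to\infty$ there are $f_L\in\mathcal E_m$ with*

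$$|f_L(t)-g(t)|\le2g'(t)\log L,\qquad\sqrt L\le t\le L/3 .$$

*Then $g\in\mathcal E_{2m+1}$.*

*Proof.* Let $P_L$ be a monic polynomial of degree $m$, with roots in $[-m,m]$, such that $P_L(D)f_L=0$. Along a subsequence $P_L\to P$, a polynomial of the same kind.

Write $g=\sum_{\theta-1\le\alpha\le\theta}g_\alpha$, where $g_\alpha$ is $t^\alpha$ times a polynomial in $\log t$. The $g_\alpha$ are the components of $g$ in the generalized eigenspaces of $D$. So $g_\alpha=\Pi_\alpha(D)g$ for fixed polynomials $\Pi_\alpha$, and

$$P_L(D)g_\alpha=\Pi_\alpha(D)P_L(D)(g-f_L).$$

The functions $g-f_L$ lie in one fixed class $\mathcal E_{m'}$, and $g'(t)\le Kt^{\theta-1}(\log t)^j$. By Lemma 2.1,

$$|P_L(D)g_\alpha(t)|\le Kt^{\theta-1}(\log L)^{j+1},\qquad L^{1/2}\le t\le L^{3/4}.$$

Write $P_L(D)g_\alpha(t)=t^\alpha\sum_ic_{L,\alpha,i}(\log t)^i$, a sum of bounded length. Substitute $\log t=x\log L$ with $\frac12\le x\le\frac34$. Equivalence of norms on polynomials of bounded degree gives

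$$|c_{L,\alpha,i}|\le K\,L^{-(\alpha-\theta+1)/2}(\log L)^{j+1-i}.$$

Let $L\to\infty$. We find $P(D)g_\alpha=0$ for $\alpha>\theta-1$. Moreover $P(D)g$ is $t^{\theta-1}$ times a polynomial in $\log t$ of degree at most $j+1$.

Since $P(D)g_\theta=0$, the number $\theta$ is a root of $P$ of multiplicity at least $j+1$. Thus $j+1\le m$ and $0\le\theta\le m$. Consequently $(D-\theta+1)^{m+1}P(D)g=0$, and $g\in\mathcal E_{2m+1}$. □

**Lemma 2.3.** *Let $g_s\in\mathcal E_{m_0}$ be reduced and tend to infinity, for $s$ in an arbitrary index set. Let $g_s$ and $\rho_s$ satisfy (6) and (8) uniformly in $s$. Suppose that, as $n\to\infty$,*

$$\ell_s(t)=g_s\big(t+\rho_s(t)+o(1)\big)\tag{11}$$

*uniformly in $s$ and $t\in[\sqrt L/2,L/2]$. Then for every $\tau\ge1$ the extension (3) satisfies (11) on $[L/2,\tau L]$, uniformly in $s$, $t$ and the choice of the near-minimizers $f_s$.*

*Proof.* By (7), (8) and (11), uniformly on $[\sqrt L,L/3]$,

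$$\ell_s(t\pm\log L)=g_s(t)\pm(1+o(1))g_s'(t)\log L .$$

So for large $n$ each $g_s$ satisfies (2), whence $\hat m\le m_0$. Also, every $f$ satisfying (2) obeys the inequality of Lemma 2.2 with $g=g_s$.

Let $m_1$ be the least integer such that $\mathcal E_{m_1}$ contains all $g_s$. Choose $s_1$ such that $g_{s_1}$ lies in no smaller class. If $\hat m=m$ for infinitely many $n$, Lemma 2.2 applied to $g_{s_1}$ gives $m_1\le2m+1$. Hence for large $n$ all $g_s$ lie in $\mathcal E_{2\hat m+1}$, and

$$g_s^*:=g_s+\rho_s(L)g_s'\in\mathcal E_{4\hat m+3}.$$

On $[L/4,\tau L]$ we have $\rho_s(t)=\rho_s(L)+o(1)$ and $g_s'(t)\asymp g_s'(L)$. On this interval (11) is therefore equivalent, by (7), to

$$\ell_s(t)=g_s^*(t)+o(g_s'(L)).\tag{12}$$

Now (12) holds on $[L/4,L/2]$, the function $g_s^*$ is a competitor in the definition of $f_s$, and $1/n=o(g_s'(L))$ by (6). Hence $f_s-g_s^*=o(g_s'(L))$ on $[L/4,L/2]$. This difference belongs to $\mathcal E_{8m_0+6}$, so Lemma 2.1 extends the bound to $[L/4,\tau L]$. Inserting it in (3) gives (12) on $[L/2,\tau L]$. □

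We turn to the random quantities. Put $N_s(t):=\#\{i\le n:Z_i(s)>t\}$.

**Proposition 2.1.** *We have*

$$P\big(\max_sZ(s)>t\big)\le e^{-t+o(t)},\qquad\sup_s\sup_{0\le t\le3L/4}\Big|\log\frac{N_s(t)}n+t\Big|\to0\ \text{ a.s.}\tag{13}$$

*As a consequence, almost surely,*

$$\sup_{i\le n,\,s}\big|\hat Z_i(s)-Z_i(s)\wedge\tfrac23L\big|\to0,\qquad\sup_s\sup_{0\le t\le L/2}|\Lambda_s(\tilde q_s(t))-t|\to0.\tag{14}$$

*Proof.* Each $Z(s)$ is standard exponential, so the first part of (13) is a union bound. For the second part, let $t\le3L/4+\varepsilon$ be a multiple of $\varepsilon>0$. Then $N_s(t)$ is binomial with mean $ne^{-t}\ge e^{-\varepsilon}n^{1/4}$. Bernstein's inequality and the Borel–Cantelli lemma give the claim on this grid of $O(L)$ points. Now use monotonicity and let $\varepsilon\downarrow0$.

We have $N_s(Z_i(s))\le r_i(s)\le N_s(t)$ for every $t<Z_i(s)$. This gives the first part of (14). The $j$-th largest of the $Z_i(s)$ exceeds $t$ exactly when $N_s(t)\ge j$. This gives the second part at the nodes $\log(n/j)\le L/2+1$. Those nodes are $o(1)$ apart and $\Lambda_s\circ\tilde q_s$ is monotone, which completes the proof. □

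The next proposition is in substance contained in [5].

**Proposition 2.2.** *Under Condition 2(a),*

$$\Delta_n:=|\hat\lambda_n-\lambda_n|+\sup_s\sup_{v\in\mathbb R}\Big|\tanh\big(\Lambda^{(n)}_s(\hat q_s(\lambda_n+v))-\lambda_n\big)-\tanh v\Big|\xrightarrow{P}0 .$$

*Proof.* Fix $M$ and let $x:=\log c_n+v$ with $|v|\le M$. Put $\varphi_s(x):=\int_0^xe^{\gamma_sy}dy$. Then

$$\Lambda^{(n)}_s(b_s+a_s\varphi_s(x))=\lambda_n+v,\qquad\hat q_s(\lambda_n+v)=\hat b_s+\hat a_s\int_0^xe^{\hat\gamma_sy}dy .$$

The formula $w_\gamma(e^x)=\int_0^xye^{-\gamma(x-y)}dy$ shows that $x\le Kw_{\gamma_s}(e^x)$ and $w_{\gamma_s}(e^x)\le Kw_{\underline\gamma}(c_n)$. In particular $x/\sqrt k\to0$. Hence, uniformly in $s$ and $v$,

$$\Big|\frac{\hat q_s(\lambda_n+v)-b_s}{a_s}-\varphi_s(x)\Big|=O_P(k^{-1/2})\int_0^xye^{\gamma_sy}dy=O_P\Big(\frac{w_{\underline\gamma}(c_n)}{\sqrt k}\Big)\varphi_s'(x).$$

The right side is $o_P(\varphi_s'(x))$. Thus $\Lambda^{(n)}_s(\hat q_s(\lambda_n+v))=\lambda_n+v+o_P(1)$ uniformly for $|v|\le M$. Monotonicity in $v$ now gives the claim for the supremum.

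Take $v=\pm\varepsilon$. With probability tending to one, $\hat q_s(\lambda_n+\varepsilon)>h_n(s)$ for all $s$, and $\hat q_s(\lambda_n-\varepsilon)<h_n(s)$ at a point attaining the maximum that defines $\lambda_n$. Hence $\hat\lambda_n-\lambda_n\xrightarrow{P}0$. □

Under Conditions 1 and 2 write $\lambda_n=g(t_n)$ with $t_n\to\infty$. Then

$$-\log p_n=t_n-\rho(t_n)+o(1).\tag{15}$$

Since $p_n=O(1/n)$, we have $t_n\ge0.9L$ eventually. Under Condition 4 also $t_n=O(L)$, so $\lambda_n\asymp L$.

**Proposition 2.3.** *Under Conditions 1, 2(b) and 4, almost surely $\hat\lambda_n-\lambda_n\to0$ and, for every $\tau\ge1$,*

$$\sup_s\sup_{0\le t\le\tau L}|\Lambda_s(\hat q_s(t))-t|\to0 .$$

*Proof.* For $t\le L/2$ the last relation is (14). Let $g_s,\rho_s$ belong to $Q_s$. By (9),

$$\Lambda_s\big(\exp g_s(t+\rho_s(t)+v)\big)=t+v+o(1)\tag{16}$$

for bounded $v$. Compare (16) for $v=\pm\varepsilon$ with (14). By monotonicity of $\Lambda_s$, the function $\tilde q_s$ is eventually positive on $[\sqrt L/2,L/2]$, and $\log\tilde q_s$ satisfies (11) there. Lemma 2.3 and (16) give the claim on $[L/2,\tau L]$.

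Take $\tau$ so large that $\lambda_n+1\le\tau L$. Eventually every $t\le\lambda_n-\varepsilon$ violates the inequalities defining $\hat\lambda_n$, while $t=\lambda_n+\varepsilon$ satisfies them. □

In case (a), every subsequence has a further subsequence along which $\Delta_n\to0$ almost surely. It suffices to prove Theorem 1.1 along such a subsequence, and from now on we work along one.

**Proposition 2.4.** *Under the conditions of Theorem 1.1 or 1.2, almost surely $\hat Q(u)/Q(u)\to1$ uniformly on $U_n:=[L^{1/4},g(0.6L)]$. Moreover the function $\ell$ of Step 2 satisfies (11) uniformly on $[\sqrt L/2,L/2]$.*

*Proof.* Fix $\varepsilon>0$ and put $\delta:=\varepsilon/(2+4/\eta)$. For $u\in U_n$ let $v$ be the multiple of $\delta$ with $v\le u<v+\delta$. Put

$$Z_i':=\Lambda^{(n)}Y_i(u)-\lambda_n+v\ \ \text{(translation)},\qquad Z_i':=\frac v{\lambda_n}\Lambda Y_i(u)\ \ \text{(dilation)}.$$

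By Condition 2, $Y_i(u)\in C_n$ exactly when $Z_i'\in A_v$.

Consider the indices $i$ with $\max_sZ_i(s)\le M_v:=\min(2v/\eta,2L/3)$. For these, $\hat Z_i=Z_i+o(1)$ by (14). The following bounds are uniform in $u$, $s$ and such $i$.

- In case (a), $\Delta_n\to0$ gives $|\tanh(Z_i'-v)-\tanh(Z_i-v)|\le\delta+o(1)$.
- In case (b) with translation, the argument of $\hat q$ lies in $[0,\tau L]$ for a fixed $\tau$. Proposition 2.3 gives $|Z_i'-Z_i|\le\delta+o(1)$.
- In case (b) with dilation, the argument again lies in such an interval, because $\hat Z_i/u$ is bounded. Hence $Z_i'=(v/u)(\hat\lambda_n/\lambda_n)\hat Z_i+o(1)$. As $\hat\lambda_n/\lambda_n=1+o(1/L)$, we get $|Z_i'-Z_i|\le2\delta/\eta+o(1)$.

So for large $n$, all $u\in U_n$ and all $i\le n$,

$$\big|1_{\{Y_i(u)\in C_n\}}-1_{\{Z_i\in A_v\}}\big|\le1_{\{Z_i\in B_v\}},\qquad B_v:=\partial_\varepsilon A_v\cup\{z:\max_sz(s)>M_v\}.$$

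On the grid, $Q(v)=e^{-v/\eta+o(v)}\ge n^{-0.6-o(1)}$. By (13) and Condition 3,

$$P(Z\in B_v)\le(\omega(\varepsilon)+o(1))Q(v),$$

where $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. There are $O(L)$ grid points, and eventually $nQ(v)\ge n^{1/3}$. By Bernstein's inequality and the Borel–Cantelli lemma, the empirical frequencies of $A_v$ and $B_v$ differ from their probabilities by $o(Q(v))$, uniformly and almost surely. Use (10) to compare $Q(u)$ with $Q(v)$, and let $\varepsilon\downarrow0$. This proves the first claim.

Thus $\log\hat Q(g(t'))=-t'+\rho(t')+o(1)$ whenever $g(t')\in U_n$. Let $t\in[\sqrt L/2,L/2]$. By (8), eventually this expression exceeds $-t$ for all such $t'\le t+\rho(t)-\varepsilon$; treat $t'<t/2$ and $t'\ge t/2$ separately. At $t'=t+\rho(t)+\varepsilon$ it is below $-t$. This is (11). □

*Proof of Theorems 1.1 and 1.2.* We argue pathwise. Suppose first that $e^uQ(u)\to c\in(0,\infty)$, and take $g(t)=t$. Proposition 2.4 gives $\ell(t)=t+\log c+o(1)$ on $[\sqrt L/2,L/2]$. So (4) holds eventually, and the same formula holds uniformly for all $t\ge L/2$. Hence

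$$\hat p_n\sim ce^{-\hat\lambda_n}\sim Q(\lambda_n)\sim p_n .$$

Now assume Condition 4. We claim that $\ell$ satisfies (11) on $[L/2,\tau L]$ for every $\tau$. Along the indices $n$ for which (4) fails, this is Lemma 2.3.

Suppose (4) holds infinitely often. Since $\ell(t)=g(t)+o(\log L)$ on $[\sqrt L,L/2]$, the increment of $g(t)-t$ over that interval is $o(\log L)$ along those indices. But $g(t)-t$ is a power-log sum with nonnegative exponents, because $g$ is reduced with $\theta=1$. Unless it is constant, its increment is at least of order $\log L$ in absolute value. So $g(t)-t$ is constant, and by (8) the straight line satisfies (11). The claim follows.

We now have $\ell(t)=g(t+\rho(L)+o(1))$ on $[L/2,\tau L]$. Since $g'\to\eta$, also $\hat\lambda_n=g(t_n+o(1))$. For $\tau$ large enough, the infimum in (5) therefore equals $t_n-\rho(L)+o(1)$. As $t_n\asymp L$, we have $\rho(t_n)-\rho(L)\to0$. By (15), $\log\hat p_n-\log p_n\to0$. □

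*Proof of Theorem 1.3.* Let $H$ be continuous and piecewise linear on $[2,\infty)$, with $H(2)=4$ and $2\le H'\le3$. Then $\pi(u):=H'(u)e^{-H(u)}\le e^{-u}$. Let $V$ be standard exponential conditioned to be at most 2. Build a distribution from four parts, with $u>2$ and $V$ independent of $u$:

- points $(u,u)$ with density $\pi(u)$;
- points $(u,V)$ and points $(V,u)$, each with density $e^{-u}-\pi(u)$;
- points $(V,V)$ with the remaining mass.

Its margins are standard exponential, and $Q=e^{-H}$ on $[2,\infty)$.

For $\sigma\in\{0,1\}^{\mathbb N}$ take $H_\sigma(u):=2u+\sum_j\sigma_j\phi_j(u)$. Here $n_j\to\infty$, $u_j\ge2$ and $\phi_j$ are chosen as follows.

(i) Let $u_j:=\log n_j$, with $\lambda_{n_j}\ge2^ju_j$, and $\phi_j(u):=(u-u_j)_+/\lambda_{n_j}$. Then $H_\sigma$ differs from an affine function by

$$\sum_j\sigma_j\frac{(u_j-u)_+}{\lambda_{n_j}}\le\sum_{j:\,u_j>u}2^{-j}\to0\qquad(u\to\infty).$$

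(ii) Let $u_j:=\frac12\lambda_{n_j}+\frac14\log n_j$, with $\lambda_{n_j}-u_j\ge2^j$, and $\phi_j(u):=1\wedge\{(u-u_j)_+/(\lambda_{n_j}-u_j)\}$. Then $H_\sigma'(u)\to2$.

In both cases $2\le H_\sigma'\le3$, and the distribution belongs to the stated class. Changing $\sigma_j$ changes $\log p_{n_j}$ by at least $1/2$. It changes the law of a sample of size $n_j$ by at most $3n_je^{-2u_j}\to0$ in total variation. So if the $\sigma_j$ are independent fair coin tosses, the average over $\sigma$ of

$$P_\sigma\big(|\log(p^*_{n_j}/p_{n_j})|<1/4\big)$$

is at most $1/2+o(1)$. If $p_n^*$ were consistent for every $\sigma$, this average would tend to one by dominated convergence. □

## 3 Results in function space

*Example.* A load $X(s)=\mu(s)+\sigma(s)G(s)$ acts along a structure, $0\le s\le1$, and failure occurs if it exceeds the resistance $h_n(s)$ somewhere. The functions $\mu$ and $\sigma>0$ are continuous. The process $G$ is continuous, stationary and Gaussian with standard margins. Its correlation at lag $s\ne0$ is less than one and equals $1-c|s|^\alpha+o(|s|^\alpha)$ as $s\to0$, where $c>0$ and $0<\alpha\le2$. This process is in no max-domain of attraction in $C[0,1]$, so Theorem 3.1 of [5] does not apply. We return to it in Proposition 3.3.

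Let now $T=[0,1]$ and let $X$ be a random element of $C[0,1]$ with continuous margins. Then $F_s(y)$ is jointly continuous, so $Z$ is continuous with values in $[0,\infty]$. The set $A$ is a Borel set of continuous functions $T\to[-\infty,\infty]$. We keep Conditions 1–4 and add two more, which are automatic for finite $T$.

5. (Covering.) For every $\varepsilon>0$ and all large $t$, the set $T$ can be covered by at most $e^{\varepsilon t}$ closed sets $B$ with
$$P\big(\min_BZ\le t<\max_BZ\big)\le\varepsilon e^{-t}.\tag{17}$$

6. (Uniformity.) In case (a), the functions $\gamma,a,b$ and their estimators are continuous in $s$. In case (b), the sums $g_s$ belonging to $Q_s$ can be taken reduced and in one unknown class $\mathcal E_{m_0}$, with (6) and (8) holding uniformly in $s$.

The functions $Y_i(u)$ must now be continuous, which calls for two changes in the estimator.

First, replace each $\hat Z_i$ by a nonnegative continuous function that is nearest to it in supremum norm, to within $1/n$.

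Second, in case (b) choose the marginal fits continuously in $s$. Let $e_s(f):=\sup_{[L/4,L/2]}|f-\ell_s|$, and let $e_s^*$ be its infimum over $\mathcal E_{4\hat m+3}$. Both are continuous in $s$. Finitely many of the open sets $\{s:e_s(f)<e_s^*+1/n\}$ cover $T$. Let $f_s$ be the average of the corresponding functions $f$, with weights proportional to $(e_s^*+1/n-e_s(f))_+$.

**Theorem 3.1.** *With Conditions 5 and 6 added, Theorems 1.1 and 1.2 hold in $C[0,1]$.*

The proof needs one more proposition.

**Proposition 3.1.** *Condition 5 implies (13).*

*Proof.* If a nonempty set $B$ satisfies (17), then $P(\min_BZ>t)$ and $P(\max_BZ>t)$ both lie between $(1-\varepsilon)e^{-t}$ and $(1+\varepsilon)e^{-t}$. Summing over the cover gives the first part of (13).

For each fixed $t>0$ a finite cover satisfying (17) exists in any case. Indeed, by continuity of the paths the probability in (17) tends to zero as $B$ shrinks to a point, and $T$ is compact. So the positive multiples $t\le3L/4+\varepsilon$ of $\varepsilon$ require $O(Ln^\varepsilon)$ sets in all. For $s\in B$,

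$$\#\{i\le n:\min_BZ_i>t\}\le N_s(t)\le\#\{i\le n:\max_BZ_i>t\}.$$

Both bounds are binomial with mean at least a constant times $n^{1/4}$. Apply Bernstein's inequality and the Borel–Cantelli lemma. Then use monotonicity in $t$ and $N_s(0)\le n$, and let $\varepsilon\downarrow0$. □

*Proof of Theorem 3.1.* Section 2 used finiteness of $T$ only to prove (13) and to make the marginal hypotheses uniform in $s$. Proposition 3.1 and Condition 6 supply these. It remains to check the two changes in the estimator.

The continuous function $Z_i\wedge\frac23L$ is a competitor in the first change. So the first error in (14) is at most doubled, plus $1/n$.

In the second change, every function with positive weight at $s$ is a near-minimizer at $s$. Relation (12) holds uniformly over near-minimizers and is preserved by averaging. Hence Proposition 2.3 remains true. Propositions 2.2 and 2.4 and the final argument of Section 2 apply without change. □

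Finally we verify the conditions in the setting of [5] and in the example.

**Proposition 3.2.** *Let $X$ have continuous margins and be in a max-domain of attraction in $C[0,1]$, with exponent measure $\nu$. Let $S=e^A$ be bounded away from zero, with $\nu(S)>0$ and $\nu(\partial S)=0$. Then, for translation, $e^uQ(u)\to\nu(S)$ and Conditions 1, 3 and 5 hold.*

*Proof.* By de Haan and Lin [7], $e^tP(e^{Z-t}\in\cdot)\to\nu$ on continuity sets bounded away from zero. The limit of $e^uQ(u)$ and Conditions 1 and 3 follow as in Remark 1.1.

As a closed interval $B$ shrinks to $s$, the closed set $\{f:\min_Bf\le1\le\max_Bf\}$ decreases to $\{f:f(s)=1\}$. The latter is $\nu$-null by homogeneity. So finitely many intervals, for each of which this set has measure less than $\varepsilon$, cover $T$. By the portmanteau theorem they satisfy (17) for all large $t$. □

**Proposition 3.3.** *In the example, suppose that $P(X(s)>h_n(s))=e^{-\lambda_n-\zeta(s)}$, where $\lambda_n\to\infty$ and $\zeta$ is continuous with maximum zero. Then Conditions 1, 2(b), 3, 5 and 6 hold for translation. Hence $\hat p_n/p_n\to1$ almost surely whenever $p_n=O(1/n)$ and $p_n\ge n^{-\tau}$ for some $\tau$.*

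*Proof.* Stability holds with $A=\{z:\max(z-\zeta)>0\}$. Pickands' theorem ([13]; [14], Theorem D.2) states that for each interval $I\subset[0,1]$

$$P(\max_IG>x)\sim c_1|I|\,x^{2/\alpha}(1-\Phi(x)),$$

with $c_1>0$ independent of $I$. The right side is additive in $I$. So exceedances in two intervals of a fixed partition have negligible probability. Approximating $\zeta$ from both sides by step functions, we get

$$Q(u)\sim c_2\,u^{1/\alpha}e^{-u}\int_0^1e^{-\zeta(s)}ds .$$

This gives Condition 1, and Condition 3 follows as in Remark 1.2. It also shows that $e^uQ(u)\to\infty$, which rules out a domain of attraction.

For Condition 5, let $1-\Phi(x)=e^{-t}$ and cover $T$ by intervals $B$ of length $x^{-8/\alpha}$. Their number is $O(t^{4/\alpha})$. Fix $s_0\in B$. The increments of $G$ within $B$ have standard deviation $O(x^{-4})$. Dudley's entropy bound and the Borell–TIS inequality [1] give

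$$P\big(\max_B|G-G(s_0)|>x^{-2}\big)\le2e^{-x^4/K}=o(e^{-t}).$$

Moreover $P(|G(s_0)-x|\le x^{-2})=O(e^{-t}/x)$. Together these prove (17).

For the margins put $\kappa_s:=\mu(s)/(\sigma(s)\sqrt2)$ and

$$g_s(t):=\log\big(\sigma(s)\sqrt{2t}\big)+\frac{\kappa_s}{\sqrt t}-\frac{\kappa_s^2}{2t}-\frac{\log t}{4t}.$$

These sums are reduced, lie in $\mathcal E_5$ and satisfy (6) uniformly. Also, uniformly in $s$,

$$\frac{e^{g_s(t)}-\mu(s)}{\sigma(s)}=\sqrt{2t}-\frac{\log t}{2\sqrt{2t}}+O\Big(\frac{\log t}t\Big).$$

By Mills' ratio, $e^tQ_s(g_s(t))\to1/(2\sqrt\pi)$ uniformly in $s$. This gives Conditions 2(b) and 6. □

## References

[1] R.J. Adler and J.E. Taylor. *Random Fields and Geometry.* Springer, 2007.

[2] N.H. Bingham, C.M. Goldie and J.L. Teugels. *Regular Variation.* Cambridge University Press, 1987.

[3] G. Draisma, H. Drees, A. Ferreira and L. de Haan. Bivariate tail estimation: dependence in asymptotic independence. Bernoulli 10, 2004, 251–280.

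[4] H. Drees and L. de Haan. Estimating failure probabilities. Bernoulli 21, 2015, 957–1001.

[5] A. Ferreira, L. de Haan and T. Lin. On the estimation of the probability of a failure set. Preprint, 2005.

[6] L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction.* Springer, 2006.

[7] L. de Haan and T. Lin. On convergence toward an extreme value distribution in C[0,1]. Ann. Probab. 29, 2001, 467–483.

[8] L. de Haan and A.K. Sinha. Estimating the probability of a rare event. Ann. Statist. 27, 1999, 732–759.

[9] E. Hashorva and J. Hüsler. On multivariate Gaussian tails. Ann. Inst. Statist. Math. 55, 2003, 507–522.

[10] A. Ledford and J.A. Tawn. Modelling dependence within joint tail regions. J.R. Statist. Soc. B 59, 1997, 475–499.

[11] A. Naess, B.J. Leira and O. Batsevych. System reliability analysis by enhanced Monte Carlo simulation. Structural Safety 31, 2009, 349–355.

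[12] E. Omey and J. Segers. Generalised regular variation of arbitrary order. Banach Center Publ. 90, 2010, 111–137.

[13] J. Pickands III. Upcrossing probabilities for stationary Gaussian processes. Trans. Amer. Math. Soc. 145, 1969, 51–73.

[14] V.I. Piterbarg. *Asymptotic Methods in the Theory of Gaussian Processes and Fields.* American Mathematical Society, 1996.

[15] P. Turán. *On a New Method of Analysis and its Applications.* Wiley, 1984.

[16] C. de Valk. Approximation of high quantiles from intermediate quantiles. Extremes 19, 2016, 661–686.

[17] C. de Valk. Approximation and estimation of very small probabilities of multivariate extreme events. Extremes 19, 2016, 687–717.

[18] J.L. Wadsworth and R. Campbell. Statistical inference for multivariate extremes via a geometric approach. J.R. Statist. Soc. B 86, 2024, 1243–1265.

[19] J.L. Wadsworth and J.A. Tawn. A new representation for multivariate tail probabilities. Bernoulli 19, 2013, 2689–2714.
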